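# Short proofs of the uniform in time estimates for multilevel Monte Carlo approximation of invariant measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giles, Majka, Szpruch, Vollmer and Zygalakis proved that contraction and one-step error bounds control the multilevel Monte Carlo (MLMC) variance uniformly in time. We derive their theorem, with its explicit constant, by taking the expectation of one algebraic identity. We also give a direct proof of the resulting complexity bounds for the Langevin equation: $\mathcal O(\varepsilon^{-2})$ for the explicit and implicit Euler methods, and $\mathcal O(\varepsilon^{-2}|\log\varepsilon|^3)$ for Stochastic Gradient Langevin Dynamics (SGLD). This proof rests on the fact that local errors along the stationary solution are negatively correlated. It needs no weak error estimate, no a priori moment bound for the schemes and no third derivative of the potential.

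## 1 Introduction

Let $\pi(dx)\propto e^{U(x)}dx$ be a probability measure on $\mathbb R^d$, and suppose that $\pi(g)=\int g\,d\pi$ is to be computed with root mean square error $\mathcal O(\varepsilon)$. For strongly concave $U$, the measure $\pi$ is the unique invariant law of

$$dX_t=\nabla U(X_t)\,dt+\sqrt2\,dW_t. \tag{1}$$

Giles, Majka, Szpruch, Vollmer and Zygalakis [1] adapted MLMC [2] to this problem by letting the terminal time grow with the level. Their main theorem [1, Theorem 3.4] bounds the distance between the fine and coarse paths of a general scheme, uniformly in time. They then check its hypotheses scheme by scheme to obtain complexity bounds.

The theorem is a long time version of Milstein's mean square convergence theorem [3]. Other versions appear in [4, 5, 6]. The most concise treatment we know is that of Altschuler and Chewi [7, Theorem 1.1], which has a deterministic coupling coefficient and no remainder term. The usual argument splits a cross term in two, bounds each part by the Cauchy–Schwarz inequality, and removes the resulting square roots by Young's inequality. The random coefficients in [1] lead to a second round of Cauchy–Schwarz estimates.

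We keep Milstein's splitting, but complete the squares before taking any expectation. No inner product then has to be estimated, and the error recursion is a linear combination of the hypotheses. This removes most of the proof in [1]. Compared with the shortest treatments of special cases, the gain at this step is smaller: the Cauchy–Schwarz stage disappears and random coefficients come at no extra cost.

The larger saving is in the complexity bounds. In [1] these require moment bounds, regularity, and weak and strong one-step estimates for every scheme, and the optimal rate for the Euler method uses a Taylor expansion with $U\in C^3$. Extra smoothness plays a similar role for the pathwise averages of [8]. We instead compare all paths with one stationary solution of (1). Such comparisons are standard in sampling [9, 10], and comparison with exact solutions is used for MLMC in [11].

The closest work to this part is by Pedrotti and Whalley [12], who showed that the Euler method has Wasserstein bias $\mathcal O(h)$ without third derivatives. Both that result and the idea of correcting the stationary path are due to them. Their corrector solves a Poisson equation and is estimated by spectral calculus, a tool also used for Riemann sums of stationary processes in [13]. Ours is a discounted sum of local errors, and we estimate it by discarding negative cross terms. Unlike [12], we do not track the dependence on the dimension.

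The contributions of this paper are:

1. A proof of [1, Theorem 3.4] from a single identity (Theorem 3.1).
2. One short argument giving the bias, the variance and the complexity for the explicit Euler method, the implicit Euler method and SGLD (Theorems 4.2, 4.3 and 5.1).

Section 2 describes the estimator and the stationary solution. Section 3 contains the general analysis. The Euler methods are treated in Section 4 and SGLD in Section 5. No result of [1] is used in the proofs.

## 2 Preliminaries

We write $\|\cdot\|_q$ for the $L^q$ norm of a random vector. Constants $C$ and $C_q$ may change from line to line. They do not depend on the step size, the number of steps, the level or $\varepsilon$.

### 2.1 MLMC with growing terminal times

We recall the estimator of [1]. Fix $x_0\in\mathbb R^d$, $h_0\in(0,1]$ and a positive integer multiple $T_0$ of $h_0$. Put $h_\ell=2^{-\ell}h_0$ and $T_\ell=(\ell+1)T_0$. On level $\ell\ge1$, two paths are driven by the same Brownian motion $W$:

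- the fine path starts from $x_0$ at time $0$ and runs to time $T_\ell$ with step $h_\ell$;
- the coarse path starts from $x_0$ at time $T_0=T_\ell-T_{\ell-1}$ and runs to time $T_\ell$ with step $h_{\ell-1}$.

Denote their endpoints by $x^{(f,\ell)}$ and $x^{(c,\ell)}$, and set $\Delta_\ell=g(x^{(f,\ell)})-g(x^{(c,\ell)})$. Level $0$ has only a fine path, and $\Delta_0=g(x^{(f,0)})$. The estimator is

$$\sum_{\ell=0}^{M}\frac1{N_\ell}\sum_{i=1}^{N_\ell}\Delta_\ell^{(i)}, \tag{2}$$

with all samples independent. Since $x^{(c,\ell)}$ and $x^{(f,\ell-1)}$ have the same law, its mean is $\mathbb E g(x^{(f,M)})$. As in [1], one step of a scheme has unit cost.

### 2.2 Properties of the stationary solution

We use the following conditions from [1], where $m,L>0$, $k\ge1$ and $x,y\in\mathbb R^d$ are arbitrary.

- **HU0** $\ \langle\nabla U(x)-\nabla U(y),x-y\rangle\le-m|x-y|^2$.
- **HU1** $\ |\nabla U(x)-\nabla U(y)|\le L|x-y|$.
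- **HU1′** $\ |\nabla U(x)-\nabla U(y)|\le L(1+|x|^{k-1}+|y|^{k-1})|x-y|$.

Assume **HU0** and **HU1′**; the latter is implied by **HU1**. We use three classical facts: equation (1) has a unique global strong solution, $\pi$ has moments of all orders, and the transition semigroup $(P_t)$ preserves $\pi$ and is symmetric on $L^2(\pi)$ [14]. (Symmetry is usually stated for smooth $U$. It extends by mollifying $U$, which preserves **HU0** and under which both $\pi$ and the paths converge.)

From now on $X$ solves (1) with $X_0\sim\pi$ independent of $W$, and $A_t=\nabla U(X_t)$. By (1) and stationarity, $\|X_t-X_s\|_q\le C_q|t-s|^{1/2}$ for $|t-s|\le1$. Hence, by **HU1′** and Hölder's inequality,

$$\|A_t-A_s\|_q\le C_q|t-s|^{1/2},\qquad |t-s|\le1,\quad 1\le q<\infty. \tag{3}$$

The next lemma is a form of the well known convexity of autocovariances of reversible processes.

**Lemma 2.1 (Negative correlation).** *If $0\le s\le s'\le t\le t'$, then $\mathbb E\langle A_{s'}-A_s,\,A_{t'}-A_t\rangle\le0$.*

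*Proof.* The function $c(t)=\mathbb E\langle A_0,A_t\rangle$ is continuous by (3). It is convex, because symmetry of the semigroup gives

$$c(2s)+c(2t)-2c(s+t)=\|P_s\nabla U-P_t\nabla U\|_{L^2(\pi)}^2\ge0.$$

The expectation in the lemma equals $[c(t'-s')-c(t-s')]-[c(t'-s)-c(t-s)]$. The two brackets are increments of $c$ over intervals of equal length, and the second interval lies further to the right. ∎

## 3 General convergence analysis

### 3.1 Sufficient conditions

Sections 3.1 and 3.2 concern an arbitrary scheme and do not use Section 2. Fix $h\in(0,1]$ and a filtration $(\mathcal F_n)$, and write $\mathbb E_n=\mathbb E[\,\cdot\,|\mathcal F_n]$. Consider adapted, square integrable paths

$$x^f_{n+1}=F_n(x_n^f),\qquad x^c_{n+1}=G_n(x^c_n).$$

In MLMC the random map $F_n$ consists of two fine steps and $G_n$ of one coarse step. Define

$$D_n=x_n^c-x_n^f,\qquad Z_{n+1}=F_n(x_n^c)-F_n(x_n^f)-D_n,\qquad \delta_{n+1}=G_n(x_n^c)-F_n(x_n^c),$$

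so that $D_{n+1}=D_n+Z_{n+1}+\delta_{n+1}$.

**Assumption 1.** There are positive constants $p,H,K,C_{\mathcal H},c_w,c_s$ and exponents $\alpha\ge\beta/2\ge0$ such that the following hold for every $n$.

- *Moments.* $\ 1+\mathbb E|x_n^c|^q\le H$ for $q\in\{2p,4p\}$.

- *Regularity.* There are $\mathcal F_n$-measurable variables $\mathcal R_n\in L^1$ and $\mathcal H_n\ge0$, with $\mathbb E\mathcal H_n^2\le C_{\mathcal H}$, such that
$$\mathbb E_n|D_n+Z_{n+1}|^2\le(1-Kh)|D_n|^2+\mathcal R_n,\qquad \mathbb E_n|Z_{n+1}|^2\le\mathcal H_nh|D_n|^2. \tag{4}$$

- *One-step errors.*
$$|\mathbb E_n\delta_{n+1}|\le c_w(1+|x_n^c|^p)h^{\alpha+1},\qquad \mathbb E_n|\delta_{n+1}|^2\le c_s(1+|x_n^c|^{2p})h^{\beta+1}. \tag{5}$$

### 3.2 The uniform estimate in time

**Theorem 3.1.** *Let Assumption 1 hold and put*

$$\Gamma=c_sH+(2\sqrt2c_w+2)\,\frac{2\sqrt2c_wH+c_s(C_{\mathcal H}+2H)}{2K}.$$

*For every $\theta\in[0,1)$ with $\theta\ge1-Kh/2$ and every $n\ge 1$,*

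$$\mathbb E|D_n|^2\le\theta^n\,\mathbb E|D_0|^2+\frac{\Gamma h^{\beta+1}}{1-\theta}+\sum_{j=0}^{n-1}\theta^{n-1-j}\,\mathbb E\mathcal R_j. \tag{6}$$

*In particular, if $Kh\le2$ and all $\mathbb E\mathcal R_j\ge0$, then with $T=nh$,*

$$\mathbb E|D_n|^2\le e^{-KT/2}\,\mathbb E|D_0|^2+\frac2K\,\Gamma h^\beta+\sum_{j=0}^{n-1}e^{-(n-1-j)Kh/2}\,\mathbb E\mathcal R_j. \tag{7}$$

*Without these two conditions, (7) holds with $2/K+h$ in place of $2/K$.*

*Proof.* For any vectors $D,Z,\delta,\mu$ and any $a,b>0$, expanding the squares gives

$$
\begin{aligned}
&|D+Z+\delta|^2+\tfrac1a|aD-\mu|^2+\tfrac1b|bZ-\delta|^2\\
&\qquad=|D+Z|^2+a|D|^2+b|Z|^2+\tfrac1a|\mu|^2+\big(1+\tfrac1b\big)|\delta|^2+2\langle D,\delta-\mu\rangle.
\end{aligned} \tag{8}
$$

Put $u=\sqrt2c_w$, $\lambda=K/(2u+2)$ and $V_n=1+|x_n^c|^{2p}$. Apply (8) to $D_n$, $Z_{n+1}$, $\delta_{n+1}$ with

$$\mu=\mathbb E_n\delta_{n+1},\qquad a=\lambda uh,\qquad b=\lambda/\mathcal H_n.$$

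(Where $\mathcal H_n=0$ we have $Z_{n+1}=0$, and we omit the terms with a factor $b$ or $1/b$.) Drop the two extra squares on the left and take $\mathbb E_n$. The inner product vanishes. Inserting (4) and (5), which gives $|\mu|^2\le u^2V_nh^{\beta+2}$, we obtain

$$\mathbb E_n|D_{n+1}|^2\le\Big(1-\frac{Kh}2\Big)|D_n|^2+\mathcal R_n+\Big(c_s+\frac{u+c_s\mathcal H_n}{\lambda}\Big)V_n\,h^{\beta+1}.$$

Since $\mathcal H_nV_n\le\frac12\mathcal H_n^2+1+|x_n^c|^{4p}$, the coefficient of $h^{\beta+1}$ has mean at most $\Gamma$. Thus

$$\mathbb E|D_{n+1}|^2\le\theta\,\mathbb E|D_n|^2+\mathbb E\mathcal R_n+\Gamma h^{\beta+1},$$

and (6) follows by iteration. For (7), take $\theta=1-Kh/2\le e^{-Kh/2}$. For the last assertion, take $\theta=e^{-Kh/2}$ and use $1/(1-e^{-t})\le1+1/t$. ∎

**Remark 3.2.** Inequality (7) is the conclusion of [1, Theorem 3.4]. The hypotheses compare as follows.

(i) The two conditions stated before (7) are also used in [1], where they are hypotheses of the Gronwall lemma [1, Lemma 3.5]. They only affect the constant. Since any larger $H$ is admissible, the last assertion of Theorem 3.1 gives (7) in all cases after enlarging $H$, independently of $h$ and $n$.

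(ii) We state the moment and regularity conditions as the proof in [1] uses them. There too, $H$ bounds one plus the moments, and regularity is applied to the fine map over a whole coarse step. The constant in [1] contains $\mathbb E\sup_n\mathcal H_n^2$, which is an admissible value of $C_{\mathcal H}$.

(iii) The remaining hypotheses of [1] are not needed for (7). One of them bounds the last sum in (7) by $C_{\mathcal R}h^{\tilde\beta}$. Under it, for Lipschitz $g$, we get the uniform variance estimate

$$\operatorname{Var}[g(x_n^f)-g(x_n^c)]\le C\big(e^{-KT/2}\,\mathbb E|D_0|^2+h^{\min(\beta,\tilde\beta)}\big).$$

### 3.3 Choice of parameters

For discretisations of (1), a single estimate controls both the variance and the bias.

**Definition 3.3.** A scheme $(x_n)$, started from $x_0$ and driven by $W$, *tracks $X$ with order $\beta$* if there are $C,\kappa>0$ such that

$$\|x_n-X_{nh}\|_2\le C\big(e^{-\kappa nh}+h^{\beta/2}\big),\qquad n\ge0,\quad 0<h\le h_0. \tag{9}$$

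**Lemma 3.4.** *Let $g$ be Lipschitz, let (9) hold with $\beta\in[1,2]$, and choose $T_0\ge(\log2)/\kappa$. Then $\operatorname{Var}\Delta_\ell\le C2^{-\beta\ell}$. For suitable $M$ and $N_\ell$, the estimator (2) has root mean square error $\mathcal O(\varepsilon)$ at cost $\mathcal O(\varepsilon^{-2})$ if $\beta>1$, and at cost $\mathcal O(\varepsilon^{-2}|\log\varepsilon|^3)$ if $\beta=1$.*

*Proof.* Apply (9) to the fine path and $X$. Apply it also to the coarse path and $(X_{T_0+t})_{t\ge0}$, which is a stationary solution driven by $W_{T_0+t}-W_{T_0}$. Both endpoints are then within $C2^{-\beta\ell/2}$ of $X_{T_\ell}\sim\pi$ in $L^2$. This gives the variance bound, and shows that the bias of (2) is at most $C2^{-\beta M/2}$.

The rest is the usual allocation of samples [2]. Let $M$ be the least integer with $2^{-\beta M/2}\le\varepsilon$. Up to constants, a sample on level $\ell$ has variance at most $v_\ell=2^{-\beta\ell}$ and cost $w_\ell=(\ell+1)2^\ell$. Put

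$$\Sigma=\sum_{\ell\le M}\sqrt{v_\ell w_\ell},\qquad N_\ell=\Big\lceil\varepsilon^{-2}\,\Sigma\sqrt{v_\ell/w_\ell}\,\Big\rceil.$$

Then $\sum v_\ell/N_\ell\le\varepsilon^2$ and $\sum N_\ell w_\ell\le\varepsilon^{-2}\Sigma^2+C\varepsilon^{-2/\beta}|\log\varepsilon|$. Finally, $\Sigma$ is bounded if $\beta>1$, and $\Sigma^2\le(M+1)^3$ if $\beta=1$. ∎

## 4 Examples of suitable methods

Write $t_n=nh$ and $\Delta W_n=W_{t_{n+1}}-W_{t_n}$. We treat together the explicit ($\iota=0$) and implicit ($\iota=1$) Euler methods

$$x_{n+1}=x_n+h\nabla U(x_{n+\iota})+\sqrt2\,\Delta W_n. \tag{10}$$

The sequence $(X_{t_n})$ satisfies (10) with the local error

$$e_n=\int_{t_n}^{t_{n+1}}(A_s-A_{t_{n+\iota}})\,ds$$

added on the right. We collect these errors in a discounted sum,

$$Q_0=0,\qquad Q_{n+1}=(1-h)Q_n+e_n.$$

**Lemma 4.1.** *Under **HU0** and **HU1′**, we have $\|Q_n\|_2\le Ch$, and $\|Q_n\|_q\le C_q$ for $1\le q<\infty$.*

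*Proof.* We have $Q_n=\sum_{j<n}(1-h)^{n-1-j}e_j$. The weights lie in $[0,1]$ and sum to at most $1/h$, while $\|e_j\|_q\le C_qh^{3/2}$ by (3). This gives the second bound. Integrating Lemma 2.1 shows that $\mathbb E\langle e_i,e_j\rangle\le0$ for $i\ne j$. Hence

$$\|Q_n\|_2^2\le\sum_{j<n}(1-h)^{2(n-1-j)}\|e_j\|_2^2\le Ch^2.\qquad∎$$

In the corrected path $Y_n=X_{t_n}-Q_n$ the local error cancels:

$$
\begin{aligned}
Y_{n+1}&=Y_n+h\nabla U(Y_{n+\iota})+\sqrt2\,\Delta W_n+h\rho_n,\\
\rho_n&=Q_n+\nabla U(X_{t_{n+\iota}})-\nabla U(Y_{n+\iota}).
\end{aligned} \tag{11}
$$

The remaining defect $h\rho_n$ is small enough to be summed by the triangle inequality.

### 4.1 Euler–Maruyama method

**Theorem 4.2.** *Let **HU0** and **HU1** hold, and let $h_0<2m/L^2$. Then the explicit Euler method tracks $X$ with order $2$. For Lipschitz $g$, its MLMC complexity is $\mathcal O(\varepsilon^{-2})$.*

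*Proof.* Put $\kappa=m-L^2h_0/2>0$. Expanding the square gives

$$|x-y+h(\nabla U(x)-\nabla U(y))|^2\le(1-2\kappa h)|x-y|^2. \tag{12}$$

Subtracting (10) from (11) and using $\sqrt{1-2\kappa h}\le1-\kappa h$, we get

$$\|Y_{n+1}-x_{n+1}\|_2\le(1-\kappa h)\|Y_n-x_n\|_2+h\|\rho_n\|_2. \tag{13}$$

Since $Y_0=X_0$, iteration yields

$$\|X_{t_n}-x_n\|_2\le e^{-\kappa t_n}\|X_0-x_0\|_2+\kappa^{-1}\sup_j\|\rho_j\|_2+\|Q_n\|_2. \tag{14}$$

By **HU1**, $|\rho_j|\le(1+L)|Q_j|$. Lemmas 4.1 and 3.4 complete the proof. ∎

### 4.2 Non-Lipschitz setting

**Theorem 4.3.** *Let **HU0** and **HU1′** hold. Then the implicit Euler method tracks $X$ with every order $\beta\in(1,2)$. For Lipschitz $g$, its MLMC complexity is $\mathcal O(\varepsilon^{-2})$.*

*Proof.* The equation $y-h\nabla U(y)=z$ has a unique solution $J(z)$, the maximiser of $hU(y)-\frac12|y-z|^2$. By **HU0**, the map $J$ is Lipschitz with constant $(1+mh)^{-1}\le1-\kappa h$, where $\kappa=m/(1+m)$. Equations (10) and (11) read

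$$x_{n+1}=J(x_n+\sqrt2\,\Delta W_n),\qquad Y_{n+1}=J(Y_n+\sqrt2\,\Delta W_n+h\rho_n),$$

so (13) and (14) hold again.

By **HU1′**, $|\rho_n|\le|Q_n|+\Lambda_{n+1}|Q_{n+1}|$, where $\Lambda_n=L(1+|X_{t_n}|^{k-1}+|Y_n|^{k-1})$. By stationarity and Lemma 4.1, each moment of $\Lambda_n$ and of $Q_n$ is bounded uniformly in $n$ and $h$. Hölder's inequality therefore gives

$$\mathbb E\big[\Lambda_n^2|Q_n|^2\big]\le\|Q_n\|_2^\beta\,\big\|\Lambda_n^2|Q_n|^{2-\beta}\big\|_{2/(2-\beta)}\le Ch^\beta.$$

Thus $\|\rho_n\|_2\le Ch^{\beta/2}$, and we conclude by (14) and Lemma 3.4. ∎

**Remark 4.4.** The endpoint $\beta=2$ is not needed for the complexity. It holds in the smoother setting of [1], where $U\in C^3$ has polynomially bounded derivatives. In that case $A$ is an Itô process whose coefficients are stationary and have all moments, and $e_j=-\int_{t_j}^{t_{j+1}}(s-t_j)\,dA_s$. So $Q_n=\int_0^{t_n}\phi\,dA$ for a deterministic $\phi$ with $|\phi|\le h$ and $\int|\phi|\le h$. The Minkowski and Burkholder–Davis–Gundy inequalities give $\|Q_n\|_4\le Ch$, and hence $\|\rho_n\|_2\le Ch$.

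## 5 MLMC for SGLD

SGLD [15] replaces the gradient by an unbiased estimate:

$$\bar x_{n+1}=\bar x_n+hB(\bar x_n,\tau_n)+\sqrt2\,\Delta W_n,\qquad \bar x_0=x_0.$$

The variables $\tau_n$ are i.i.d. and independent of $(W,X_0)$, and their law may depend on $h$. As in [1], we assume that for some $\sigma,\alpha_c\ge0$ and all $x$,

$$\mathbb EB(x,\tau_n)=\nabla U(x),\qquad \mathbb E|B(x,\tau_n)-\nabla U(x)|^2\le\sigma^2(1+|x|^2)h^{\alpha_c}. \tag{15}$$

The sequences $(\tau_n)$ used by the fine and coarse paths may be coupled in any way, since (9) concerns one path at a time.

**Theorem 5.1.** *Let **HU0**, **HU1** and (15) hold, and let $h_0<2m/(L^2+4\sigma^2)$. Then SGLD tracks $X$ with order $\min(2,1+\alpha_c)$. For Lipschitz $g$, its MLMC complexity is $\mathcal O(\varepsilon^{-2}|\log\varepsilon|^3)$ if $\alpha_c=0$, and $\mathcal O(\varepsilon^{-2})$ if $\alpha_c>0$.*

*Proof.* We make the standard comparison with the explicit Euler path $(x_n)$ that has the same $x_0$ and $W$. By Theorem 4.2, $\mathbb E|x_n|^2\le C$. Put $\gamma_n=\mathbb E|\bar x_n-x_n|^2$. The gradient noise has conditional mean zero, so (12) and (15) give

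$$
\begin{aligned}
\gamma_{n+1}&\le(1-2\kappa h)\gamma_n+\sigma^2h^{2+\alpha_c}\big(1+2\mathbb E|x_n|^2+2\gamma_n\big)\\
&\le(1-\kappa h)\gamma_n+Ch^{2+\alpha_c},
\end{aligned}
$$

where we used $2\sigma^2h_0\le\kappa=m-L^2h_0/2$. Since $\gamma_0=0$, it follows that $\gamma_n\le Ch^{1+\alpha_c}$. Theorem 4.2 and the triangle inequality now give (9), and Lemma 3.4 gives the complexity. ∎

**Remark 5.2.** Theorem 5.1 covers both cases of [1, Corollary 5.2], without the Lipschitz condition imposed there on the gradient estimator. The weak one-step estimate in [1, Lemma 5.1] corresponds to $\alpha=1/2$ in (5), which by itself allows only $\beta\le1$. The argument above uses no weak estimate, so this restriction does not arise when $\alpha_c>0$.
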